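# Random starts of the canonical dual algorithm on Strekalovskii's problem: a dimension-free success probability for boxes, but not for Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how likely one randomly started run of the canonical dual algorithm of Xing, Fang, Sheu and Wang is to find a global minimizer as the dimension $n$ grows. We answer this for their largest test problem, a concave program of Strekalovskii with superpolynomially many strict local minimizers. The arithmetic is exact, the algorithm's parameter is fixed, and the starting coordinates are independent and identically distributed. If their law is bounded above and gives mass to both positive and nonpositive values, the success probability is bounded away from zero uniformly in $n$. If the law is a centered Gaussian, it tends to zero. For a centered box of side at least 10, the final objective value divided by the optimal value is, with high probability, close to $1/\nu$ for a positive integer $\nu$, and every $\nu$ occurs with nonvanishing probability. For a fixed box, the dimension-free success probability tends to zero as the parameter approaches its lower limit.

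*Keywords:* Quadratic programming; Global optimization; Canonical duality; Multistart

## 1. Introduction

The object of this paper is the concave quadratic program

$$Z_0\equiv\min\ p(x)=-\sum_{i=1}^n x_i^2\quad\text{s.t.}\quad \sum_{i=1}^j x_i\le j\ \ (j=1,\dots,n),\quad x\ge 0, \tag{1}$$

due to Strekalovskii [10]. Its feasible set is a Pitman–Stanley polytope [9]. The unique global minimizer is $(0,\dots,0,n)$, with $Z_0=-n^2$. Every partition of $n$ into distinct parts gives a strict local minimizer (Lemma 2), so there are at least $\exp((1+o(1))\pi\sqrt{n/3})$ of them [4].

Xing et al. [12] introduced an iterative canonical-duality-based algorithm (ICDA) for linearly constrained quadratic programs, and proposed restarting it in search of a global minimizer. They tested it on (1) with $n=100$ and 20 starting points drawn uniformly from $(-50,50)^n$. The optimum was found once with the parameter $\lambda=2.001$, and four times with $\lambda=6$. These are high rates for a problem with more than 400,000 local minimizers. Do they persist as $n$ grows, and does it matter that the starting points came from a box?

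ICDA is the proximal DC algorithm. Cuong et al. [2] proved that it converges R-linearly to a Karush–Kuhn–Tucker (KKT) point from every starting point whenever the program has a solution. This does not say which KKT point is reached. Typical guarantees for random starts concern the avoidance of saddle points [6], or problems without spurious local minimizers, such as phase retrieval [1]. Under constraints, a saddle point can attract an open set of starting points [7]. We know of no earlier estimate of the success probability of ICDA as the dimension grows.

We show that the answer depends on the upper tail of the starting law. Fix $\lambda>2$ and take independent, identically distributed starting coordinates.

- If the law is bounded above and gives mass to $(0,\infty)$ and $(-\infty,0]$, the expected number of restarts is bounded independently of $n$ (Theorem 1).
- If the law is a centered Gaussian, that number tends to infinity (Theorem 2). Thus truncating a Gaussian at any fixed positive level, however high, changes the conclusion.
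- For a centered box of side at least 10, with high probability a run ends either at a saddle point or within relative error $O(1/n)$ of the optimum. Saddle points of value $Z_0/2,Z_0/3,\dots$ each occur with nonvanishing probability (Theorems 3 and 4).

Theorem 5 bounds the dependence on $\lambda$, in the direction observed in [12]. All statements concern exact arithmetic.

The threshold formula in Lemma 1 is a form of directional water-filling [8], and Lemma 8 is the switch relation of isotonic regression [5]. The advantage enjoyed by the coordinates near one end resembles the boundary bias of monotone estimators [11]. What has to be controlled here is how that advantage evolves under iteration.

Section 2 describes the iteration deterministically. Section 3 compares bounded and Gaussian starting points, Section 4 treats boxes in detail, and Section 5 discusses the choice of $\lambda$.

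## 2. Structure of the iteration

From now on we number the coordinates in reverse. The feasible set becomes

$$\mathcal F=\Big\{x\ge0:\ \sum_{i>c}x_i\le n-c,\ \ c=0,\dots,n-1\Big\},$$

and the global minimizer is $x^{\rm opt}=(n,0,\dots,0)$. Call $c\in\{0,\dots,n\}$ *tight* for $x\in\mathcal F$ if $\sum_{i>c}x_i=n-c$. In particular, $n$ is always tight. Subtracting constraints shows that, for tight $c$,

$$\sum_{b<i\le c}x_i\le c-b\quad(b\le c),\qquad \sum_{c<i\le b}x_i\ge b-c\quad(b\ge c). \tag{2}$$

For problem (1), ICDA requires $\lambda>2$. By system (19) of [12], its next iterate minimizes $p(x)+\frac\lambda2\|x-x^k\|^2$ over $\mathcal F$. Hence

$$x^{k+1}=\Pi(\rho x^k),\qquad \rho=\frac{\lambda}{\lambda-2}>1, \tag{3}$$

where $\Pi$ is the projection onto $\mathcal F$. This is also the projected gradient method with step size $(\rho-1)/2$. A run that stops is continued as a constant sequence. By [2, Theorem 3.3], the sequence converges for every $x^0\in R^n$. Its limit $x^*$ is a fixed point of (3).

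**Lemma 1.** *We have $x=\Pi(z)$ if and only if $x\in\mathcal F$ and there are thresholds $0=\theta_0\le\theta_1\le\dots\le\theta_n$ such that $x_i=(z_i-\theta_i)_+$ and $c$ is tight whenever $\theta_c<\theta_{c+1}$.*

**Proof.** These are the KKT conditions of the projection, with $\theta_{c+1}-\theta_c$ as the multiplier of constraint $c$. $\square$

We write $\theta^k$ for any choice of thresholds belonging to $x^k=\Pi(\rho x^{k-1})$.

**Lemma 2.** *(i) Let $x\ne0$ be a fixed point of (3), with $\nu$ maximal coordinates of value $M$, the first being $x_a$. Then some $c<a$ satisfies*

$$\nu M=n-c,\qquad \frac{(n-c)^2}{\nu}\le\|x\|^2\le\frac{(n-c)^2}{\nu}+c^2.$$

*If $\nu\ge2$, then $x$ is not a local minimizer.*

*(ii) Each partition of $n$ into distinct parts gives a different strict local minimizer.*

**Proof.** (i) On the support of $x$ we have $\theta_i=(\rho-1)x_i$. Let $c$ be the largest index with $\theta_c<\theta_a$. It is tight, and every positive coordinate beyond $c$ equals $M$. The first $c$ coordinates sum to at most $c$ by (2). This gives both formulas. If $\nu\ge2$, moving a little mass from a later maximal coordinate to $x_a$ preserves feasibility and increases the norm.

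(ii) Given parts $g_1<\dots<g_q$, divide the indices into consecutive blocks of these lengths. Put $g_j$ in the first position of block $j$, and zero elsewhere. The thresholds $(\rho-1)g_j$ on block $j$ show that this is a KKT point. The $q$ tight constraints and the $n-q$ active sign constraints have positive multipliers and determine the point. It is therefore the unique minimizer over the polytope of the linearization of $p$, and hence a strict local minimizer. $\square$

**Lemma 3.** *(i) If $i<j$ and $x_i^k>x_j^k$ for some $k\ge0$, then $x_j^l$ stays below $x_i^l$ until it vanishes, and $x_j^l=0$ for all large $l$.*

*(ii) For $k\ge1$, put $M=\max_i x_i^k$. Then $\theta_n^{k+1}\le(\rho-1)M$. In particular, the largest coordinate never decreases.*

*(iii) If $x_1^k>0$ and $x_1^k>x_j^k$ for all $j>1$, for some $k\ge0$, then $x^*=x^{\rm opt}$.*

**Proof.** (i) A zero coordinate stays zero. While $x_j$ remains positive, the difference $x_i-x_j$ grows by a factor of at least $\rho$ at each step, because $\theta_i\le\theta_j$. For feasible points this difference is at most $n$.

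(ii) Suppose $\theta_n^{k+1}>(\rho-1)M$. The largest $c$ with $\theta_c^{k+1}<\theta_n^{k+1}$ is tight for $x^{k+1}$. Every positive coordinate of $x^k$ beyond $c$ strictly decreases, and the others stay zero. Since $x^k$ is feasible, the new coordinates cannot sum to $n-c>0$, a contradiction.

(iii) We have $\Pi(z)\ne0$ whenever $z_1>0$, since $\Pi(z)=0$ forces all thresholds to vanish. Thus $x^*\neq0$ by (ii), and $x^*$ is supported on the first coordinate by (i). Apply Lemma 2(i). $\square$

The next lemma gives a permanent obstruction to success, which involves only the first $4r$ coordinates.

**Lemma 4 (Barrier).** *Let $4r\le n$. Suppose that for some $k\ge0$ the vector $z=\rho x^k$ satisfies $z_r\ge2r$ and $z_i\le z_r-2r$ for all $i\le4r$, $i\ne r$. Then $x_r^*\ge2r$.*

**Proof.** Say that $z$ has property (B) if $z_r\ge2r$ and, for some integer $0\le b<r$:

(a) $z_i\le z_r-2r$ for $b<i\le4r$, $i\ne r$;

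(b) $z_1,\dots,z_b\ge0$, and $\sum_{c<i\le b}z_i\le(b-c)z_r/(2r)$ for $0\le c<b$.

The hypothesis is (B) with $b=0$. Multiplication by $\rho$ preserves (B), so it suffices to show that $x=\Pi(z)$ inherits it.

If no index below $r$ is tight, then $x_i=(z_i)_+$ for $i\le r$, and $x_i\le(z_i)_+$ for $i>r$. Thus (B) holds with the same $b$.

Otherwise let $c_0$ be the largest tight index below $r$, and put $b'=\max\{b,c_0\}$. Then $\theta_i\ge\theta_r$ for all $i>c_0$. Since $0\le z_i\le z_r$ for $i\le b$, we obtain

$$x_i\le(x_r-2r)_+\quad(b'<i\le4r,\ i\ne r),\qquad x_i\le\frac{z_i}{z_r}\,x_r\quad(c_0<i\le b). \tag{4}$$

If $x_r<2r$, then (2), (4) and (b) give

$$3r<4r-c_0\le\sum_{c_0<i\le4r}x_i\le\tfrac32x_r<3r.$$

Hence $x_r\ge2r$, and (a) holds for $x$ with $b'$. To verify (b), split its sum at $c_0$. The part beyond $c_0$ is bounded by (4) and the old inequality (b). The remaining part is at most $c_0-c\le(c_0-c)x_r/(2r)$ by (2). $\square$

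## 3. Bounded and Gaussian starting points

Let $X_1,X_2,\dots$ be independent copies of a random variable $X$ with $0<EX_+<\infty$. In dimension $n$, take $x^0=(X_1,\dots,X_n)$, and put

$$q_n=P(x^*=x^{\rm opt}).$$

Define $\Theta_i^k=\sum_{l=1}^k\rho^{-l}\theta_i^l$, which is nondecreasing in both $i$ and $k$. Induction on $k$ gives

$$x_i^k=\rho^k(X_i-\Theta_i^k)_+,\qquad k\ge1. \tag{5}$$

Let $h(t)=E(X-t)_+$, and set

$$w_0=0,\qquad w_k=\min\{w\ge0:\rho^kh(w)\le1\},\qquad \delta_k=w_k-w_{k-1}.$$

Let $k_0$ be the first index with $w_k>0$. We use standard probabilistic results as found in [3].

**Lemma 5.** *Let $\xi_j\ge0$ be independent and identically distributed, with $E\xi_j\ge1+\eta>1$ and $E\xi_j^2\le V$. Put $W_c=\sum_{j\le c}(\xi_j-1)$. For $y,L\ge0$,*

$$P(W_c\le-y\text{ for some }c\ge L)\le\exp\big(-\eta(y+\eta L/2)/V\big).$$

*Moreover, $P(W_c>0\text{ for all }c\ge1)>0$.*

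**Proof.** Put $a=\eta/V$. The inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ shows that $\exp(-aW_c+a\eta c/2)$ is a supermartingale. The maximal inequality gives the first claim. For the second, require $W_1>\eta/2$ and apply the first claim to the later steps. $\square$

**Lemma 6.** *Almost surely, for every $k\ge1$ and $0<t<1$, as $n\to\infty$,*

$$\rho^{-k}\theta^k_{\lfloor tn\rfloor}\to\delta_k,\qquad \Theta^k_{\lfloor tn\rfloor}\to w_k.$$

**Proof.** We use induction on $k$. By monotonicity, $\Theta_j^{k-1}\to w_{k-1}$ uniformly for $\epsilon n\le j\le(1-\epsilon)n$. The sum of $(X_j)_+$ over the other indices is eventually $O(\epsilon n)$. For every rational $v\ge0$, the strong law of large numbers therefore gives

$$\sum_{j\le c}(X_j-\Theta_j^{k-1}-v)_+=c\,h(w_{k-1}+v)+o(n), \tag{6}$$

uniformly in $c\le n$. Put $a=\lfloor tn\rfloor$.

Suppose $\rho^{-k}\theta_a^k\ge v>\delta_k$. The largest $c$ with $\theta_c^k<\theta_a^k$ is tight. By (5) and (6),

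$$n-c\le(n-c)\rho^kh(w_{k-1}+v)+o(n).$$

This fails for large $n$, because $n-c\ge(1-t)n$ and $\rho^kh(w_{k-1}+v)<1$.

Suppose instead that $\rho^{-k}\theta_a^k\le v<\delta_k$. The smallest tight $c\ge a$ has $\theta_c^k=\theta_a^k$. By (2), (5) and (6),

$$c\ge c\rho^kh(w_{k-1}+v)+o(n).$$

This also fails for large $n$, because now $\rho^kh(w_{k-1}+v)>1$. $\square$

Near the first coordinate, the thresholds can be smaller than these limits. The following lemma bounds the loss.

**Lemma 7.** *The following holds almost surely. Let $k\ge1$, $0\le b<i$, $L>0$ and $v\le w_k$. Suppose*

$$\rho^k\sum_{b<j\le c}(X_j-v)_+>c-b\qquad\text{for all }c\ge\max\{i,L\}. \tag{7}$$

*Then, for each $\epsilon>0$ and all large $n$, either $\rho^{-k}\theta_i^k\ge v-w_{k-1}-\epsilon$, or both $i<L$ and $x_i^k<L$.*

**Proof.** Let $c\ge i$ be the smallest tight index for $x^k$. The thresholds are constant from $i$ to $c$. If $c<L$, then $x_i^k\le c<L$ by (2). If $c\ge n/2$, Lemma 6 gives the first alternative.

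In the remaining case, Lemma 6 gives $\Theta_j^{k-1}\le w_{k-1}+\epsilon$ for all $j\le c$. If the first alternative failed, we would have $\Theta_j^k\le v$ for these $j$. Then (5) and (7) would contradict (2). $\square$

**Theorem 1.** *Let $\lambda>2$. If $X$ is bounded above, $P(X>0)>0$ and $P(X\le0)>0$, then $\inf_n q_n>0$.*

**Proof.** Let $\omega$ be the essential supremum of $X$. Put $k=k_0$ and $v=w_k/2\in(0,\omega)$, and fix an integer $b>\rho^k\omega$. Consider the event that:

- $X_1>\omega-v/2$;
- $X_2,\dots,X_b\le0$;
- (7) holds with $i=L=b+1$.

These requirements are independent. The last has positive probability by Lemma 5, because $\rho^kh(v)>1$.

On this event, the first $b$ coordinates of $x^l$ sum to at most $\rho^k\omega<b$ for $1\le l\le k$. By (2), the index $0$ is not tight, so $\theta_1^l=0$. Hence $x_1^k=\rho^kX_1$.

Since $w_{k-1}=0$, Lemma 7 gives $\Theta_{b+1}^k\ge v/2$ for all large $n$. Consequently,

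$$x_j^k\le\rho^k(\omega-v/2)<x_1^k\qquad\text{for every }j>1.$$

Lemma 3(iii) and Fatou's lemma yield $\liminf q_n>0$. Finally, each $q_n$ is positive, since $X_1>0\ge X_2,\dots,X_n$ also implies success. $\square$

For an unbounded law, ever larger starting coordinates appear further along the sequence. This alone does not settle the matter, because the earlier coordinates can gain a new advantage at every step. We must bound the accumulated advantage and then find a barrier.

**Theorem 2.** *Let $\lambda>2$, and let $X$ be a centered Gaussian of any positive variance. For every fixed $d$,*

$$P(x_i^*=0\text{ for all }i>d)\to0\qquad(n\to\infty).$$

*In particular, $q_n\to0$.*

**Proof.** The positive constants $C,\gamma$, and those implicit in $\asymp$, depend only on $\rho$ and the variance. Put $N_k=\rho^k/\sqrt k$.

For $t\ge0$, the Gaussian hazard rate is $\asymp1+t$. Also $h(t)\asymp P(X>t)/(1+t)$ and $E(X-t)_+^2\asymp h(t)/(1+t)$. Since $h(w_k)=\rho^{-k}$ for $k\ge k_0$, it follows that

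$$w_k\asymp\sqrt k,\quad \delta_k\asymp k^{-1/2},\quad P(X>w_k)\asymp N_k^{-1},\quad \rho^{2k}E(X-w_{k-1})_+^2\le CN_k. \tag{8}$$

For $y\ge0$ we also have

$$\gamma_y\le N_k\,P(X>w_k+y/\sqrt k)\le Ce^{-\gamma y}, \tag{9}$$

where $\gamma_y>0$ does not depend on $k$.

*Step 1. The advantage gained in one step.* For $k\ge k_0$, let $D_k(L)$ be the infimum of those $e\in[0,\delta_k]$ for which

$$\rho^k\sum_{j\le c}(X_j-w_k+e)_+>c\qquad\text{for all }c\ge L.$$

Set $D_k(L)=\delta_k$ if there is no such $e$. Increasing any $X_j$ cannot increase $D_k(L)$.

By (8), the variable $\rho^k(X-w_k+e)_+$ has mean at least $1+\gamma e\sqrt k$ and second moment at most $CN_k$. Lemma 5 gives

$$P(D_k(L)>e)\le\exp(-\gamma ke^2L/N_k),\qquad \|D_k(L)\|_{L^2}\le C\sqrt{\frac{N_k}{kL}}. \tag{10}$$

Define $u_i^k=\limsup_{n\to\infty}(X_i-\Theta_i^k)$, so that $u_i^{k_0-1}\le X_i$. Lemma 7 with $b=0$ implies, almost surely,

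$$u_i^k\le\max\{L\rho^{-k},\ u_i^{k-1}-\delta_k+D_k(L)\}. \tag{11}$$

When $i\ge L$, the first entry of the maximum can be omitted. If $D_k(L)=\delta_k$, both assertions simply follow from $\theta_i^k\ge0$.

*Step 2. The accumulated advantage.* Let $A\ge1$ and let $K$ be large. Put

$$\Lambda_k=\frac A{\sqrt K}+\frac{w_K-w_k}2,\qquad y_k=\sqrt k\,\Lambda_k,\qquad R=\lceil N_K\rceil,\qquad m_0=\lceil\log K\rceil.$$

By (8), $y_k\ge\gamma(A+K-k)\sqrt{k/K}$. Splitting the sum at $K/2$ gives

$$\sum_{k=k_0}^Ky_k^{-2}\le C\Big(\frac1A+\frac{\log K}K\Big). \tag{12}$$

For large $K$, the sequence $N_m$ is increasing for $m\ge m_0$. For $m_0\le m<K$, let class $m$ consist of the indices $N_m\le i<N_{m+1}$. Let class $K$ consist of $N_K\le i\le8R$. Consider the conditions:

(a) $D_k(\rho^k\Lambda_k)\le\delta_k/2$ for $k_0\le k\le K$;

(b) $\sum_{k=k_0}^mD_k(N_m)\le\Lambda_m/2$ for $m_0\le m\le K$;

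(c) $X_i\le w_m+\Lambda_m/2$ for $i$ in class $m$, and $X_i\le\Lambda_{k_0-1}$ for $i<N_{m_0}$.

By (10), the $k$th condition in (a) fails with probability at most $e^{-\gamma y_k}$. The sum in (b) has $L^2$ norm at most

$$Cm^{1/4}\sum_{k\le m}\rho^{(k-m)/2}k^{-3/4}\le Cm^{-1/2},$$

so its condition fails with probability at most $Cy_m^{-2}$. By (9), condition (c) fails in class $m$ with probability at most $Ce^{-\gamma y_m}$. It fails below $N_{m_0}$ with probability $o(1)$, since $N_{m_0}$ is at most polynomial in $K$ and $\Lambda_{k_0-1}\ge\gamma\sqrt K$.

By (12), we can fix $A$ so that (a)–(c) hold together with probability at least $1/2$ for all large $K$.

Suppose that (a) and (b) hold, and that an index $i\le8R$ satisfies its own inequality in (c). If $i$ is in class $m$, summing (11) with $L=N_m\le i$ gives $u_i^m\le\Lambda_m$. If $i<N_{m_0}$, we have $u_i^{k_0-1}\le\Lambda_{k_0-1}$ directly. At each later step, use (11) with $L=\rho^k\Lambda_k$, condition (a), and $\Lambda_{k-1}-\Lambda_k=\delta_k/2$. This preserves $u_i^k\le\Lambda_k$, so

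$$u_i^K\le A/\sqrt K. \tag{13}$$

*Step 3. A barrier at scale $K$.* For $R<r\le2R$, let $\mathcal E_{K,r}$ be the event that (a) and (b) hold, that (c) holds for all $i\ne r$, and that

$$X_r>w_K+(A+9)/\sqrt K. \tag{14}$$

These events are disjoint. Start from an outcome satisfying (a)–(c), and replace $X_r$ by an independent copy. If that copy satisfies (14), it is larger than the old value, so (a) and (b) remain true. The modified sequence has the original law. By (9), the union $\mathcal E_K=\bigcup_r\mathcal E_{K,r}$ therefore satisfies

$$P(\mathcal E_K)\ge\tfrac12R\,P\big(X>w_K+(A+9)/\sqrt K\big)\ge\tfrac12\gamma_{A+9}.$$

Lemma 6 and monotonicity give $\limsup_n\Theta_r^K\le w_K$. On $\mathcal E_{K,r}$, formulas (5), (13) and (14) thus imply

$$\liminf_n x_r^K\ge(A+9)N_K,\qquad \limsup_n x_i^K\le AN_K\quad(i\le4r,\ i\ne r).$$

Since $2r\le8N_K$, Lemma 4 gives $x_r^*\ge2r$ for all large $n$.

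*Step 4. Infinitely many scales.* The event $\mathcal E_K$ is invariant under permutations of the first $l$ variables whenever $l<N_{m_0}$ and $l\le\min_{k_0\le k\le K}\rho^k\Lambda_k$. Both bounds tend to infinity with $K$. Hence the event that infinitely many $\mathcal E_K$ occur is invariant under all finite permutations.

This event has positive probability by Step 3, and so has probability one by the Hewitt–Savage law. Almost surely, for each $d$ there is therefore an $r>d$ with $x_r^*>0$ in all sufficiently large dimensions. Bounded convergence completes the proof. $\square$

## 4. Starting points in a box

As in [12], let $x^0$ be uniform on $(-x_b/2,x_b/2)^n$. The numbers $z_i=\rho X_i$ are uniform on $(-\beta,\beta)$, where

$$\beta=\frac{\lambda x_b}{2(\lambda-2)},\qquad E(z_i-t)_+=\frac{(\beta-t)^2}{4\beta}\quad(0\le t\le\beta). \tag{15}$$

Theorem 1 applies to every box. In this section we assume $\beta>5$, which holds for all $\lambda>2$ when $x_b\ge10$.

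**Lemma 8.** *For $t\ge0$, the index $\tau(t)=\max\{i\le n:\theta_i^1\le t\}$ minimizes*

$$W_c^t=\sum_{i\le c}\big((z_i-t)_+-1\big)$$

*over $0\le c\le n$.*

**Proof.** The index $\tau(t)$ is tight for $x^1$. We have $x_i^1\ge(z_i-t)_+$ for $i\le\tau(t)$, and the reverse inequality for $i>\tau(t)$. Apply both parts of (2). $\square$

**Theorem 3.** *Let $\beta>5$, and let $\nu$ be the number of maximal coordinates of $x^*$. There is a constant $C=C(\beta)$ such that, for all $1\le d\le n$, with probability at least $1-Cd^{-1/10}$,*

$$x_i^*=0\quad(i>d),\qquad \left|\frac{p(x^*)}{Z_0}-\frac1\nu\right|\le\frac{2d}n.$$

*On this event, if $x^*$ is a local minimizer, its relative error is at most $2d/n$.*

**Proof.** We may assume that $d$ is large in terms of $\beta$. Put

$$t_0=\beta-2\sqrt\beta>0,\quad \eta=d^{-0.48},\quad d'=\lceil d^{1/2}\rceil,\quad y=d^{0.26},\quad N=\lfloor d^{0.74}\rfloor.$$

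By (15), the walk $W=W^{t_0}$ has mean zero. Its steps are bounded by $\beta$ and have positive variance $\sigma^2$. Consider four events:

(a) $z_i>\beta-\eta$ for some $i\le d'$;

(b) $W_c^{t_0-\eta}>0$ for all $c\ge d$;

(c) $\min_{c\le d'}W_c\ge-y$;

(d) $\min_{c\le N}W_c<-3y$.

Each of (a)–(c) fails with probability at most $\exp(-\gamma d^{0.02})$ for some $\gamma=\gamma(\beta)>0$. This follows from independence, Lemma 5 and Hoeffding's maximal inequality, respectively.

For (d), let $T$ be the first exit time of $W$ from $[-3y,\sqrt N]$. Optional stopping gives

$$P(W_T>\sqrt N)\le\frac{3y+\beta}{\sqrt N},\qquad \sigma^2ET=EW_T^2\le(3y+\beta)(\sqrt N+\beta).$$

Thus (d) fails with probability at most

$$P(W_T>\sqrt N)+P(T>N)\le Cy/\sqrt N\le Cd^{-0.11}.$$

Suppose all four events occur. For $c\le N$,

$$W_c\le W_c^{t_0-2\eta}\le W_c+2\eta c\le W_c+2y.$$

By (c), (d) and Lemma 8, $\tau(t_0-2\eta)>d'$. By (b), $\tau(t_0-\eta)<d$. The index $i$ from (a) therefore satisfies

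$$x_i^1>\beta-t_0+\eta\ge x_j^1\qquad(j>d).$$

By Lemma 3, $x^*$ is nonzero and supported on the first $d$ coordinates. The remaining claims follow from Lemma 2(i), in which $c<d$. $\square$

The case $\nu\ge2$ cannot be discarded, even though the starting law is continuous. The first projection can create exact ties.

**Theorem 4.** *Let $\beta>5$ and let $m\ge1$ be an integer. There is a constant $\gamma=\gamma(\beta,m)>0$ such that, for all large $n$, with probability at least $\gamma$ the limit has exactly $m$ nonzero coordinates, each equal to $n/m$. Its objective value is then $Z_0/m$.*

**Proof.** There is an integer $g$ with $2\sqrt\beta<g<\beta$. Indeed, $g=5$ works for $\beta<25/4$, and otherwise the interval has length greater than one. Choose $2\sqrt\beta<s<g$ and $0<\eta\le\beta-g$. Put $a_j=(j-1)g+1$, and consider the independent events:

(E1) $\beta-\eta<z_{a_1}<\dots<z_{a_m}$;

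(E2) $z_i\le\beta-\eta-g$ for every other $i\le mg$;

(E3) $\sum_{mg<i\le c}\big((z_i-\beta+s)_+-1\big)>0$ for all $c>mg$.

Each has positive probability, the last by (15) and Lemma 5. Suppose they all occur and $n>mg$.

Project $(z_{mg+1},\dots,z_n)$ onto the feasible set of dimension $n-mg$. By (E3) and Lemma 8, all its thresholds exceed $\beta-s$. Its coordinates are therefore less than $s$, and they sum to $n-mg$. Extend these thresholds by using $z_{a_j}-g$ on the $j$th block of length $g$. The resulting sequence is nonnegative and nondecreasing, and satisfies Lemma 1. Consequently,

$$x_{a_1}^1=\dots=x_{a_m}^1=g.$$

The other coordinates up to $mg$ vanish, and all later ones are less than $g$.

We claim that the tie persists. Suppose these $m$ coordinates of $x^k$ are maximal, with common value $M\ge g$, and that $\theta_{a_j}^{k+1}<\theta_{a_{j+1}}^{k+1}$. Then some $c$ with $a_j\le c\le jg$ is tight. By Lemma 3(ii), each of $x_{a_1}^{k+1},\dots,x_{a_j}^{k+1}$ exceeds $M$. Their sum exceeds $jg\ge c$, contrary to (2).

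By Lemma 3, the common value never decreases, and all other coordinates stay below it and eventually vanish. Lemma 2(i) shows that its limit is $n/m$. $\square$

**Example 1.** Let $n=5$, $\lambda=4$ and $x^0=(1.1,-1,1.2,-1,1)$. Then

$$x^1=(2,0,2,0,1),\qquad x^2=\left(\tfrac73,0,\tfrac73,0,\tfrac13\right),\qquad x^3=x^*=\left(\tfrac52,0,\tfrac52,0,0\right).$$

Every starting point near $x^0$ gives the same $x^1$, and so ends at the same saddle point, of value $Z_0/2$.

## 5. The choice of $\lambda$ and concluding remarks

Xing et al. [12] observed that values of $\lambda$ near the lower limit run faster. They also proved that, for a sufficiently large ball, such values give the best canonical dual bound. On problem (1), these benefits come at the expense of the success probability.

**Theorem 5.** *There is an absolute constant $\gamma>0$ such that, for box starts with $\beta\ge36$ and for every $n$,*

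$$\gamma\beta^{-1/2}\le q_n\le3\max\{\beta^{-1/40},\,n^{-1/16}\}.$$

**Proof.** By Lemma 3(iii), success occurs if $z_1$ is positive and largest. Hence $q_n\ge1/(2n)$, which proves the lower bound for $n\le5\sqrt\beta$.

For larger $n$, use (E1)–(E3) with $m=1$, $s=4\sqrt\beta$, $\eta=\sqrt\beta$ and any integer $g\in(4\sqrt\beta,5\sqrt\beta]$. Event (E1) has probability $1/(2\sqrt\beta)$. Event (E2) has probability at least $(1-3/\sqrt\beta)^{5\sqrt\beta}\ge4^{-15}$. The variable $\xi=(z_1-\beta+s)_+$ satisfies

$$E\xi=4,\qquad E\xi^2=\tfrac{32}3\sqrt\beta,\qquad P(\xi>1+\sqrt\beta)\ge\beta^{-1/2}.$$

Applying Lemma 5 after the first step shows that (E3) has probability at least $(1-e^{-9/32})\beta^{-1/2}$.

The joint events for different $g$ are disjoint, because $g+1$ is the first index after $1$ with $z_i>\beta-s$. There are at least $\sqrt\beta/2$ choices of $g$. Summing proves the lower bound.

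For the upper bound, let $J=\lfloor\log_8\min\{n,\beta^{2/5}\}\rfloor$. For $N=8^j$ with $1\le j\le J$, let $\mathcal A_j$ be the event that the largest of $z_1,\dots,z_N$ has its index $r$ in $(N/8,N/4]$. This event has probability $1/8$, and is determined by the positions of the records in $(N/8,N]$. Record indicators are independent, so the events $\mathcal A_j$ are independent.

The gap between the two largest of $z_1,\dots,z_N$ is less than $N/2$ with probability at most $N^2/(4\beta)$. These bounds sum to at most $\beta^{-1/5}$.

Suppose that $\mathcal A_j$ occurs and its gap is at least $N/2$. If $z_1\le0$, success is impossible. Otherwise $z_r\ge z_1+2r\ge2r$, and Lemma 4 gives $x_r^*>0$ with $r\ge2$. Therefore

$$q_n\le(7/8)^J+\beta^{-1/5}.$$

The claim follows from $\log_8(8/7)>1/16$. $\square$

For a fixed box, $\beta\asymp1/(\lambda-2)$ as $\lambda\downarrow2$. Thus $\inf_n q_n$ is positive for every $\lambda>2$, while $\limsup_n q_n$ tends to zero as $\lambda\downarrow2$, between two powers of $\lambda-2$.

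The two settings of [12] have $\beta=100050$ and $\beta=75$. Their ranking agrees with this trend, although our constants are too weak to predict the counts at $n=100$. For benchmarking, Theorems 1 and 2 show that a success rate on (1) can reflect the sampling law as much as the local method.

Our results concern the family (1) in exact arithmetic. Rounding errors may break the ties in Theorem 4, and the exponents $1/10$ and $1/40$ are not claimed to be sharp. We leave three questions open:

(i) Does $q_n\to0$ for every law that is unbounded above?

(ii) How fast does $q_n$ decay for Gaussian starts?

(iii) What is the true order of the success probability for boxes as $\lambda\downarrow2$?
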